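\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}} \def\bbU{\mathbb{U}} \def\bbV{\mathbb{V}}
\def\calL{\mathcal{L}} \def\calO{\mathcal{O}}
\def\mD{\mathbf{D}} \def\mI{\mathbf{I}} \def\mM{\mathbf{M}}
\def\mQ{\mathbf{Q}} \def\mR{\mathbf{R}} \def\mS{\mathbf{S}}
\def\mT{\mathbf{T}} \def\mU{\mathbf{U}} \def\mV{\mathbf{V}}
\def\mW{\mathbf{W}} \def\mX{\mathbf{X}} \def\mY{\mathbf{Y}}
\def\mZ{\mathbf{Z}} \def\mSigma{\boldsymbol{\Sigma}} \def\zero{\mathbf{0}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

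\begin{document}

\title{Convergence of Spherical Principal Component Analysis by Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spherical Principal Component Analysis approximates a data matrix by orthonormal directions and unit-length components. Liu, Li, Wang and Tang showed that alternating linearized minimization for this model converges to a critical point at a rate that is at least sublinear. However, their proof rests on the Kurdyka--\L ojasiewicz inequality, which is quoted from real algebraic geometry. In this paper, we prove the same theorem, under a weaker condition on the step parameters, from calculus and linear algebra alone. The inequality is replaced by an identity: the reciprocal of a polynomial $p$ is a polynomial in the coordinates and in $\nabla p/p$. We prove this identity in half a page by computing one trace in two ways.
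\end{abstract}

\section{Introduction}
For text and other high-dimensional data, the angle between two samples often says more than the distance between them. Principal Component Analysis (PCA) is built on distances. Spherical PCA, introduced by Liu, Li, Wang and Tang~\cite{liu}, places the reduced samples on the unit sphere, where the two measures determine each other.

To be precise, let the columns of $\mX\in\R^{m\times n}$ be the samples and let $1\le r\le m$. The model is
\begin{equation}\label{eq:model}
\minimize_{\mU\in\bbU,\ \mV\in\bbV}\ h(\mU,\mV):=\|\mX-\mU\mV\|^2,
\end{equation}
where $\|\cdot\|$ is always the Frobenius or Euclidean norm and
\[
\bbU:=\{\mU\in\R^{m\times r}:\mU^\top\mU=\mI\},\qquad
\bbV:=\{\mV\in\R^{r\times n}:\text{every column of $\mV$ has norm }1\}.
\]
In~\cite{liu}, Eq.~\eqref{eq:model} is solved by alternating linearized minimization. The main result there, stated as Theorems 4.1--4.3, makes two kinds of assertion:
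\begin{itemize}
\item Subsequence convergence: the objective decreases, and all limit points of the iterates are critical.
\item Sequence convergence: the iterates have a single limit, which they approach at least as fast as a negative power of the iteration count.
\end{itemize}
We prove all three theorems, with the same numbering. The difficulty, and our simplification, lie in the second assertion.

\section{Motivation}
Descent shows that the squared step lengths are summable. To sum the lengths themselves, one needs a lower bound on the gradient in terms of the objective gap. The proof in~\cite{liu} follows the general theory of proximal methods~\cite{ab,abs,bst}. It quotes the nonsmooth Kurdyka--\L ojasiewicz (KL) inequality~\cite{bdl}, makes it uniform over the limit set by a covering argument, and refers to~\cite{ab} for a recursion that gives the rate. Analyses of related power and polar iterations likewise quote the KL inequality or the classical \L ojasiewicz inequality~\cite{usch,huli,huye,solari}. Most of the work is inside these citations. The known routes to the classical inequality include semianalytic and subanalytic sets~\cite{loj,bm}, curve selection with Puiseux expansions~\cite{valette}, resolution of singularities~\cite{feehan}, and integral closure of ideals~\cite[Compl\'ement 1]{ljt}.

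This leads us to look for a proof that needs none of these theories. The updates come with explicit Lagrange multipliers, so it is enough to study one polynomial $p$, the Lagrangian minus the limiting objective value. We show directly that
\begin{equation}\label{eq:identity}
\frac1{p(x)}=\Phi\Big(x,\frac{\nabla p(x)}{p(x)}\Big)\qquad\text{for some polynomial }\Phi.
\end{equation}
When $x$ is bounded and $p(x)$ is small, Eq.~\eqref{eq:identity} forces $\|\nabla p\|/|p|$ to grow at least like a power of $1/|p|$, which is the required bound. The identity is global, so the covering argument also disappears.

\begin{remark}
Several ingredients come from earlier work. The polynomial Lagrangian is used to obtain rates by Hu and Li~\cite{huli} and by Hu and Ye~\cite{huye}. The final summation is \L ojasiewicz's length argument, whose discrete form and rates are developed in~\cite{ama,ab}. Eq.~\eqref{eq:identity} is a form of the classical integral dependence of a function on its derivatives (see~\cite{ljt}), and we do not claim the statement as new. The trace computation is in the spirit of Tate's construction of residues~\cite{tate} and Gabber's work over the dual numbers~\cite{gabber}. Closest to it is Zhang's trace over the dual numbers~\cite[Lemma 3.2]{zhang}, used for a question on Jacobian colon ideals. Our contribution is the elementary derivation of Eq.~\eqref{eq:identity} from such a trace, and the resulting convergence proof. We know of no earlier proof along these lines.
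\end{remark}

\section{Formulation And Algorithm}
\subsection{Objective Function and Proximal Steps}
Write $\mW=(\mU,\mV)$. Let $f=h$ on $\bbU\times\bbV$ and $f=\infty$ elsewhere. As in~\cite{liu}, $\partial f(\mW)$ at a feasible $\mW$ is the set of all $\mathbf G$ with
$f(\mW')\ge f(\mW)+\langle\mathbf G,\mW'-\mW\rangle-o(\|\mW'-\mW\|)$,
and $\mW$ is \emph{critical} if $\zero\in\partial f(\mW)$. The algorithm of~\cite{liu} generates $\mW_k=(\mU_k,\mV_k)$ by
\begin{equation}\label{eq:alg}
\begin{aligned}
\mU_{k+1}&\in\argmin_{\mU\in\bbU}\ \langle\mU-\mU_k,\nabla_\mU h(\mU_k,\mV_k)\rangle+\frac\mu2\|\mU-\mU_k\|^2,\\
\mV_{k+1}&\in\argmin_{\mV\in\bbV}\ \langle\mV-\mV_k,\nabla_\mV h(\mU_{k+1},\mV_k)\rangle+\frac\lambda2\|\mV-\mV_k\|^2.
\end{aligned}
\end{equation}
Ties may be broken arbitrarily. We take $\mW_0$ feasible; otherwise $f(\mW_0)=\infty$, the first descent inequality is trivial, and we start from $\mW_1$. Our only assumption is
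\begin{equation}\label{eq:step}
\kappa:=\tfrac12\min(\mu-2n,\ \lambda-2)>0.
\end{equation}

\begin{remark}
The assumption in~\cite{liu} is $\lambda,\mu>L_c$, where $L_c=2(r+n+\sqrt{rn}+\|\mX\|)$. Since $L_c\ge2n\ge2$, it gives $\kappa\ge(\min(\lambda,\mu)-L_c)/2>0$, so we recover both their parameter range and their descent constant. The same holds if $L_c$ is read as any Lipschitz constant of $\nabla h$ on $\bbU\times\bbV$. Indeed, let every column of $\mV$ be the first coordinate vector, and obtain $\mU'$ from $\mU$ by negating its first column. Then $\nabla_\mU h(\mU,\mV)-\nabla_\mU h(\mU',\mV)=2n(\mU-\mU')$, so again $L_c\ge2n$.
\end{remark}

\subsection{Updates and Their Multipliers}
The norm is constant on $\bbU$ and on $\bbV$. Hence the two steps maximize $\langle\mU,\mM_k\rangle$ and $\langle\mV,\mQ_k\rangle$, where
\[
\mM_k:=\mu\mU_k-\nabla_\mU h(\mU_k,\mV_k),\qquad \mQ_k:=\lambda\mV_k-\nabla_\mV h(\mU_{k+1},\mV_k).
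\]
Take a thin singular value decomposition $\mM_k=\mY\mSigma\mZ^\top=\sum_i\sigma_i\mathbf y_i\mathbf z_i^\top$. On $\bbU$ we have $\langle\mU,\mM_k\rangle=\sum_i\sigma_i\langle\mU\mathbf z_i,\mathbf y_i\rangle\le\sum_i\sigma_i$. Equality holds exactly when $\sigma_i\mU\mathbf z_i=\sigma_i\mathbf y_i$ for all $i$, as it does for $\mU=\mY\mZ^\top$. Thus $\mM_k=\mU_{k+1}\mZ\mSigma\mZ^\top$. Similarly, Cauchy--Schwarz applied to each column $\mathbf q_j$ of $\mQ_k$ gives $\mQ_k=\mV_{k+1}\diag(\|\mathbf q_j\|)$. With the symmetric matrix $\mS_k:=\mZ\mSigma\mZ^\top-\mu\mI$ and the diagonal matrix $\mT_k:=\diag(\|\mathbf q_j\|)-\lambda\mI$, these relations read
\begin{equation}\label{eq:mult}
\begin{aligned}
\mU_{k+1}\mS_k&=-\nabla_\mU h(\mU_k,\mV_k)-\mu(\mU_{k+1}-\mU_k),\\
\mV_{k+1}\mT_k&=-\nabla_\mV h(\mU_{k+1},\mV_k)-\lambda(\mV_{k+1}-\mV_k).
\end{aligned}
\end{equation}

\section{Convergence Analysis}
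Throughout this section, $\{\mW_k\}$ obeys Eq.~\eqref{eq:alg} and Eq.~\eqref{eq:step}, and $d_k:=\|\mW_{k+1}-\mW_k\|$. The letter $C$ denotes a positive constant that does not depend on $k$ and may change at each occurrence.

We start by bounding the gradient of the Lagrangian
\[
\calL(\mW,\mS,\mT):=h(\mU,\mV)+\tfrac12\langle\mS,\mU^\top\mU-\mI\rangle+\tfrac12\langle\mT,\mV^\top\mV-\mI\rangle,
\]
where $\mS$ ranges over symmetric $r\times r$ matrices and $\mT$ over diagonal $n\times n$ matrices. It is a polynomial on a Euclidean space, and it equals $f(\mW)$ whenever $\mW$ is feasible.

\begin{proposition}\label{prop:grad}
The points $\xi_k:=(\mW_{k+1},\mS_k,\mT_k)$ are bounded, and $\|\nabla\calL(\xi_k)\|\le Cd_k$.
\end{proposition}
\begin{proof}
The set $\bbU\times\bbV$ is compact, so $\mM_k,\mQ_k$ are bounded, and hence so are $\mS_k,\mT_k$. The derivatives of $\calL$ in $\mS$ and $\mT$ vanish at $\xi_k$ by feasibility. The other two are $\nabla_\mU h(\mW_{k+1})+\mU_{k+1}\mS_k$ and $\nabla_\mV h(\mW_{k+1})+\mV_{k+1}\mT_k$. By Eq.~\eqref{eq:mult} their norms are at most $Cd_k$, because the polynomial map $\nabla h$ is Lipschitz on bounded sets.
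\end{proof}

\begin{theorem}[Subsequence convergence]\label{thm:sub}
The sequence $\{\mW_k\}$ is bounded, and:
\begin{itemize}
\item[(P1):] $f(\mW_k)-f(\mW_{k+1})\ge\kappa d_k^2$ for all $k$.
\item[(P2):] $f(\mW_k)$ decreases to a limit $\overline f$, and $d_k\to0$.
\item[(P3):] Every limit point $\mW^\star$ of $\{\mW_k\}$ is critical and has $f(\mW^\star)=\overline f$.
\end{itemize}
\end{theorem}
\begin{proof}
Boundedness follows from feasibility.
\begin{itemize}
\item {\bf Showing (P1):} Put $\Delta_\mU=\mU_{k+1}-\mU_k$ and $\Delta_\mV=\mV_{k+1}-\mV_k$. Expanding the square in one block and then in the other gives
\[
h(\mW_{k+1})-h(\mW_k)=\langle\Delta_\mU,\nabla_\mU h(\mU_k,\mV_k)\rangle+\|\Delta_\mU\mV_k\|^2
+\langle\Delta_\mV,\nabla_\mV h(\mU_{k+1},\mV_k)\rangle+\|\mU_{k+1}\Delta_\mV\|^2.
\]
Since $\mU_k$ and $\mV_k$ are candidates in Eq.~\eqref{eq:alg}, the inner products are at most $-\frac\mu2\|\Delta_\mU\|^2$ and $-\frac\lambda2\|\Delta_\mV\|^2$. The remaining terms satisfy $\|\Delta_\mU\mV_k\|^2\le n\|\Delta_\mU\|^2$ and $\|\mU_{k+1}\Delta_\mV\|^2=\|\Delta_\mV\|^2$.

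\item {\bf Showing (P2):} Combine (P1) with $f\ge0$.

\item {\bf Showing (P3):} The point $\mW^\star$ is feasible, so $f(\mW^\star)=\overline f$ by continuity of $h$. The smooth function $\calL(\cdot,\mS,\mT)$ lies below $f$ and touches it at feasible points. Therefore
\begin{equation}\label{eq:subgrad}
\nabla_\mW\calL(\mW,\mS,\mT)\in\partial f(\mW)\qquad\text{for all }\mW\in\bbU\times\bbV.
\end{equation}
By Proposition~\ref{prop:grad} and (P2), some subsequence of $\{\xi_k\}$ tends to a point $(\mW^\star,\mS,\mT)$ at which $\nabla\calL=\zero$. Thus $\zero\in\partial f(\mW^\star)$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Sequence convergence]\label{thm:seq}
We have $\sum_kd_k<\infty$, and the whole sequence $\{\mW_k\}$ converges to a critical point $\mW^\star$ of $f$.
\end{theorem}

The proof needs Eq.~\eqref{eq:identity}, which we establish first. The idea is that, if the identity failed, we could differentiate with respect to $p$ along $p=0$, in a ring where $p$ divides all its partial derivatives. The chain rule would then give $dp/dp=0$.

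\begin{lemma}[Reciprocal identity]\label{lem:key}
For every nonzero $p\in\R[x_1,\dots,x_s]$ there is a real polynomial $\Phi$ in $2s$ variables such that $1/p=\Phi(x,\nabla p/p)$.
\end{lemma}
\begin{proof}
All rings below lie in the field of rational functions of $x$. Let
\[
G:=\{x_1,\dots,x_s,\ \partial_1p/p,\dots,\partial_sp/p\},\qquad A:=\R[G].
\]
The claim is that $1\in pA$. Suppose not, so that $\R\cap pA=\{0\}$.

\medskip\noindent{\bf Step 1: passing to finite dimension.}
Choose a maximal subset $H\subseteq G$ with $\R[H]\cap pA=\{0\}$; the empty set has this property. Let $K$ be the fraction field of $\R[H]$, and let $B:=K[G]$. The elements of $B$ are the fractions $a/c$ with $a\in A$ and $0\ne c\in\R[H]$. We have $1\notin pB$, since $1=pa/c$ would put $c$ in $pA$. For each $g\in G\setminus H$, maximality gives a nonzero polynomial over $K$ whose value at $g$ lies in $pB$. Modulo $pB$, high powers of $g$ thus reduce to lower ones, so finitely many monomials in $G\setminus H$ span $B/pB$ over $K$. Hence
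\[
0<\ell:=\dim_K(B/pB)<\infty.
\]

\noindent{\bf Step 2: taking a trace.}
Let the entries of $\mathbf b=(b_1,\dots,b_\ell)^\top\in B^\ell$ represent a basis of $B/pB$. Modulo $p^2B$, every element of $B$ equals $\sum_j(\alpha_j+p\beta_j)b_j$ for unique $\alpha_j,\beta_j\in K$: its class modulo $pB$ determines the $\alpha_j$, and the remainder divided by $p$ then determines the $\beta_j$. So each $u\in B$ defines unique matrices $\mR(u),\mD(u)\in K^{\ell\times\ell}$, linear in $u$, by
\[
u\,\mathbf b\equiv\big(\mR(u)+p\,\mD(u)\big)\mathbf b\pmod{p^2B}.
\]
By uniqueness, $\mR(1)=\mD(p)=\mI$ and $\mR(p)=\mD(1)=\zero$, and multiplying by two elements in turn gives
\[
\mR(uv)=\mR(u)\mR(v),\qquad \mD(uv)=\mD(u)\mR(v)+\mR(u)\mD(v).
\]
Apply this product rule to a monomial $u=x_{i_1}\cdots x_{i_t}$. The trace is invariant under cyclic shifts, so the $j$th of the resulting terms has trace $\tr\big(\mR(u/x_{i_j})\mD(x_{i_j})\big)$. Adding these traces, we obtain the chain rule
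\[
\tr\mD(u)=\sum_{i=1}^s\tr\big(\mR(\partial_iu)\,\mD(x_i)\big),
\]
which extends by linearity to all $u\in\R[x_1,\dots,x_s]$. Now take $u=p$. The left side is $\tr\mI=\ell$, which is nonzero in $K\supseteq\R$. The right side is $0$, because $\mR(\partial_ip)=\mR(p)\mR(\partial_ip/p)=\zero$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Let $e_k:=f(\mW_k)-\overline f$, which decreases to $0$. If some $e_k=0$, then (P1) makes the sequence constant from that index on, and (P3) finishes the proof. So assume that all $e_k>0$.

Apply Lemma~\ref{lem:key} to $p=\calL-\overline f$, and let $N\ge2$ bound the degree of $\Phi$ in its last $s$ variables. Evaluate the identity at $\xi_k$, where $p(\xi_k)=e_{k+1}$. Proposition~\ref{prop:grad} yields
\[
\frac1{e_{k+1}}\le C\Big(1+\frac{d_k}{e_{k+1}}\Big)^N,\qquad\text{that is,}\qquad
e_{k+1}^{\theta}\le C(e_{k+1}+d_k)\quad\text{with }\theta:=1-\frac1N.
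\]
Since $e_{k+1}=o(e_{k+1}^\theta)$, we conclude that
\begin{equation}\label{eq:gap}
e_{k+1}^\theta\le Cd_k\qquad\text{for all large }k.
\end{equation}

The rest applies to any $\theta\in[\frac12,1)$ satisfying Eq.~\eqref{eq:gap}. Put $\delta_k:=\sqrt{e_k-e_{k+1}}$, so that $d_k\le C\delta_k$ by (P1). For large $k$ we have $\delta_k\le1$, and subadditivity of $t\mapsto t^\theta$ gives
\begin{equation}\label{eq:scalar}
e_k^\theta\le e_{k+1}^\theta+\delta_k^{2\theta}\le C\delta_k.
\end{equation}
It follows that $d_k\le C\delta_k\le C\delta_k^2/e_k^\theta\le C\int_{e_{k+1}}^{e_k}t^{-\theta}\,dt$. These integrals have a finite sum because $\theta<1$. Hence $\{\mW_k\}$ is Cauchy, its limit $\mW^\star$ is critical by (P3), and for large $k$
\begin{equation}\label{eq:tail}
\|\mW_k-\mW^\star\|\le\sum_{j\ge k}d_j\le Ce_k^{1-\theta}.\qedhere
\end{equation}
\end{proof}

The rates in~\cite{liu} are expressed through a \emph{KL exponent} of $f$ at $\mW^\star$. This is a number $\theta\in[0,1)$ such that $(f(\mW)-\overline f)^\theta\le C\dist(\zero,\partial f(\mW))$ for a fixed $C$ and all feasible $\mW$ near $\mW^\star$ with $f(\mW)>\overline f$. We do not need such an exponent to exist, but the same estimates give the rate for each one.

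\begin{theorem}[Convergence rate]\label{thm:rate}
There is $\gamma>0$ with $\|\mW_k-\mW^\star\|=\calO(k^{-\gamma})$. More precisely, let $\theta$ be either the number $1-1/N$ above or any KL exponent of $f$ at $\mW^\star$. If $\theta=0$, the sequence is eventually constant. Otherwise
\[
\|\mW_k-\mW^\star\|=
\begin{cases}
\calO(\rho^k)\ \text{ for some }\rho\in(0,1),&\theta\in(0,\frac12],\\[2pt]
\calO\big(k^{-\frac{1-\theta}{2\theta-1}}\big),&\theta\in(\frac12,1).
\end{cases}
\]
\end{theorem}
\begin{proof}
Suppose that the sequence is not eventually constant, so that all $e_k>0$. A KL exponent also satisfies Eq.~\eqref{eq:gap}, because $\mW_k\to\mW^\star$ and $\dist(\zero,\partial f(\mW_{k+1}))\le Cd_k$ by Eq.~\eqref{eq:subgrad} and Proposition~\ref{prop:grad}. Let $k$ be large.
\begin{itemize}
\item \emph{Case I}: $\theta=0$. Eq.~\eqref{eq:gap} contradicts $d_k\to0$.
\item \emph{Case II}: $\theta\in(0,\frac12]$. As $e_{k+1}\le1$, Eq.~\eqref{eq:gap} also holds with exponent $\frac12$, so we may take $\theta=\frac12$. Eq.~\eqref{eq:scalar} becomes $e_k\le C(e_k-e_{k+1})$. Thus $e_k$ decays geometrically, and Eq.~\eqref{eq:tail} gives the claim.
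\item \emph{Case III}: $\theta\in(\frac12,1)$. Eq.~\eqref{eq:scalar} gives $\int_{e_{k+1}}^{e_k}t^{-2\theta}\,dt\ge\delta_k^2/e_k^{2\theta}\ge1/C$. Summing yields $e_k^{1-2\theta}\ge k/C$, and Eq.~\eqref{eq:tail} gives the claim.
\end{itemize}
The choice $\theta=1-1/N$ is always available, which proves the first assertion.
\end{proof}

\section{Examples}
Lemma~\ref{lem:key} can be checked by hand in small cases. Writing $y_i=\partial_ip/p$, we have
\[
\frac1p=\Big(\frac{y_1}{N}\Big)^N\quad\text{for }p=x_1^N,
\qquad\qquad
\frac1p=\frac{y_1^2}4+\frac{x_2y_1^2y_2}{12}-\frac{y_2^3}{27}\quad\text{for }p=x_1^2-x_2^3.
\]
In the first example $|p'|=N|p|^{1-1/N}$, so the exponent that we read off from the degree of $\Phi$ cannot be lowered for general polynomials. Like~\cite{liu}, we give no numerical value for the exponent in spherical PCA.

\section{Conclusion}
We have proved subsequence convergence, sequence convergence and the convergence rates of alternating linearized minimization for spherical PCA whenever $\mu>2n$ and $\lambda>2$. This contains the result of~\cite{liu}. The KL inequality, the geometry behind it and its uniformization are all replaced by one polynomial identity, whose proof uses a basis and a trace.

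\begin{thebibliography}{99}
\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.
\bibitem{ab} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116:5--16, 2009.
\bibitem{abs} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.
\bibitem{bm} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.
\bibitem{bdl} J. Bolte, A. Daniilidis and A. Lewis. The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.
\bibitem{bst} J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.}, 146:459--494, 2014.
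\bibitem{feehan} P. M. N. Feehan. Resolution of singularities and geometric proofs of the \L ojasiewicz inequalities. \emph{Geom. Topol.}, 23(7), 2019. arXiv:1708.09775.
\bibitem{gabber} O. Gabber. The integrability of the characteristic variety. \emph{Amer. J. Math.}, 103:445--468, 1981.
\bibitem{huli} S. Hu and G. Li. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. \emph{Numer. Math.}, 140:993--1031, 2018.
\bibitem{huye} S. Hu and K. Ye. Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations. arXiv:1912.04085, 2019.
\bibitem{ljt} M. Lejeune-Jalabert and B. Teissier, with an appendix by J.-J. Risler. Cl\^oture int\'egrale des id\'eaux et \'equisingularit\'e. arXiv:0803.2369, 2008.
\bibitem{liu} K. Liu, Q. Li, H. Wang and G. Tang. Spherical principal component analysis. arXiv:1903.06877, 2019.
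\bibitem{loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES notes, 1965.
\bibitem{solari} O. Shams Solari. Polar ascent for sparse PCA on the Stiefel manifold: exact models, finite identification and local rates. arXiv:2610.25721, 2026.
\bibitem{tate} J. Tate. Residues of differentials on curves. \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, 1:149--159, 1968.
\bibitem{usch} A. Uschmajew. A new convergence proof for the higher-order power method and generalizations. arXiv:1407.4586, 2014.
\bibitem{valette} G. Valette. On subanalytic geometry. arXiv:2507.23622, 2025.
\bibitem{zhang} Y. Zhang. Jordan blocks, differential traces, and colon-ideal noncontainment over Noetherian quotients. arXiv:2609.29516, 2026.
\end{thebibliography}

\end{document}
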